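# Asymptotically Optimal Bounds for Small-Sample Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest worst-case probability of missing the Frobenius norm of a matrix by more than a factor $\tau$. The algorithm may use $k$ adaptive products with the matrix or its transpose, in exact arithmetic. The matrix may have any dimensions and has stable rank at least $\rho$. For fixed $k$ and $\rho$, we show that this probability has order $(\tau^{-2k}\sqrt{\ln\tau})^{\lceil\rho\rceil}$ as $\tau\to\infty$. For fixed $\tau>1$ and $\rho$, we determine it up to a factor $e^{o(k)}$ as $k\to\infty$. The lower bounds hold for all randomized algorithms, and estimators based on bidiagonalization attain them.

**Key words.** small-sample estimation, norm estimation, stable rank, lower bounds, Golub–Kahan bidiagonalization

## 1. Introduction

In condition estimation, a matrix $B\in\mathbb R^{m\times n}$ is often accessible only through a few expensive matrix-vector products, and only the order of magnitude of its norm is needed. Following Gudmundsson, Kenney, and Laub [8], one asks for a guarantee

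$$\text{Prob}\left\{\frac{\|B\|_F}{\tau}\le \text{estimate}\le\tau\|B\|_F\right\}\ge1-\delta. \tag{1.1}$$

Gratton and Titley-Peloquin [7] proved such guarantees for the Gaussian estimator in terms of the number of products $k$, the tolerance $\tau$, and the stable rank $\rho(B)=\|B\|_F^2/\|B\|_2^2$. Their failure probability decays geometrically in $k$, and like $\tau^{-k}$ in $\tau$. We ask how far a bound in these three parameters can be improved by any estimator.

A *$k$-product algorithm* is a measurable randomized procedure that makes at most $k$ products $Bx$ or $B^Tw$ in exact arithmetic. The type of each product and its vector may depend on earlier answers. For $\tau>1$ and $\rho\ge1$, let $\delta_*(k,\tau,\rho)$ be the infimum of the $\delta$ for which some $k$-product algorithm satisfies (1.1) for all nonzero $B$, of all dimensions, with $\rho(B)\ge\rho$. Define an integer $j\ge1$ and a number $\varphi$ by

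$$\rho(1-\tau^{-4})=j-1+\varphi,\qquad 0<\varphi\le1. \tag{1.2}$$

We prove that

$$\delta_*(k,\tau,\rho)=\Big[\varphi\,\Big(\frac{k\tau^4}{\rho}\Big)^{j}\Big]^{-k/2}e^{O(k/\ln k)}\qquad(k\to\infty;\ \tau,\rho\text{ fixed}) \tag{1.3}$$

and

$$\delta_*(k,\tau,\rho)\asymp\big(\tau^{-2k}\sqrt{\ln\tau}\big)^{\lceil\rho\rceil}\qquad(\tau\to\infty;\ k,\rho\text{ fixed}). \tag{1.4}$$

Implied constants depend only on the fixed parameters. With no assumption on the stable rank, (1.3) says that $\sqrt k\,\delta_*^{1/k}\to(\tau^4-1)^{-1/2}$.

Hallman [11] studies the extremal tails of the Gaussian estimator at a given stable rank. Among general algorithms, the optimal order of $k$ for relative error $\epsilon$ and constant $\delta$ is known, both with the transpose [2, 14] and without it [9]. The work closest to ours concerns trace estimation at high confidence. At fixed accuracy, Hutch++ [14] applied to $B^TB$ uses $O(\ln(1/\delta))$ products. Lower bounds of order $\ln(1/\delta)/\ln\ln(1/\delta)$ were proved for nonadaptive trace estimators in [13], and for adaptive ones with queries of bounded precision in [18]. These results leave constant factors in $k$ undetermined, so they identify neither the exponents nor the base in (1.3) and (1.4).

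## 2. Two estimators based on bidiagonalization

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. Gaussian vectors and matrices have independent standard normal entries unless stated otherwise. We use the following standard facts; see, e.g., [10, section 10]. If $Z$ is Gaussian with $N$ columns, $f$ is 1-Lipschitz, and $M$ is fixed, then $\operatorname{Var}f(Z)\le1$ and

$$\text{Prob}\{f(Z)\ge\mathbb Ef(Z)+t\}\le e^{-t^2/2},\qquad \mathbb E\|MZ\|_2\le\|M\|_F+\sqrt N\|M\|_2. \tag{2.1}$$

**Definition 2.1.** *A run of length $L$ on a matrix $R$ draws a Gaussian vector $g$ and sets $H=\|Rg\|_2$, $q_0=(Rg/H,0)$, and $b_0=0$. It then computes unit vectors $q_i$ and numbers $b_i\ge0$ from*

$$b_iq_i=\mathcal Rq_{i-1}-b_{i-1}q_{i-2},\quad 1\le i<L,\qquad \mathcal R=\begin{bmatrix}0&R\\R^T&0\end{bmatrix}.$$

*At a breakdown, the undefined vector and all later vectors and coefficients are set to zero. The mass of the run is $c=b_1^2+\dots+b_{L-1}^2$.*

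This is Golub–Kahan bidiagonalization, and it costs at most $L$ products. The nonzero $q_i$ are orthonormal and lie alternately in the first ("left") and second blocks. The $b_i$ are therefore distinct entries of $R$ in orthonormal bases, and $c\le\|R\|_F^2$. If $L$ is even and the columns of $U$ are the nonzero left vectors, the recurrence gives

$$c=\|U^TR\|_F^2. \tag{2.2}$$

A run of small mass can miss a large singular value only if $g$ is nearly orthogonal to the singular vector. The use of Lanczos polynomials to quantify this comes from [4, 12].

**Proposition 2.2.** *Let $\sigma>0$ be a singular value of $R$ with right singular vector $v$. If $\sigma^2\ge2c$, then*

$$|v^Tg|\le\frac{2H}{\sigma^L}\Big(\frac{c}{L-1}\Big)^{(L-1)/2},$$

*where the last factor is $1$ when $L=1$.*

*Proof.* Let $p_0=1$, $p_1(x)=x$, and $p_i=xp_{i-1}-b_{i-1}^2p_{i-2}$. Then $p_{L-1}(\mathcal R)(Rg,0)=Hb_1\cdots b_{L-1}q_{L-1}$. Let $u$ be the left singular vector. The inner product with the eigenvector $(u,v)$ gives

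$$\sigma|p_{L-1}(\sigma)|\,|v^Tg|\le Hb_1\cdots b_{L-1}.$$

The numbers $e_i=p_i(\sigma)/\sigma^i$ satisfy $e_i=e_{i-1}-b_{i-1}^2\sigma^{-2}e_{i-2}$. By induction, $1\ge e_i\ge1-\sigma^{-2}\sum_{l<i}b_l^2\ge1/2$. Now apply the arithmetic-geometric mean inequality to the $b_i^2$. ∎

**Definition 2.3.** *The single-run estimator makes one run of length $k$ on $B$ and returns*

$$\xi_k(B)=\tau\max\{\sqrt c,\ H/\kappa\},\qquad \kappa=1+2\sqrt{k\lceil\rho\rceil\ln\tau}.$$

*The restarted estimator is defined for large $k$. Put $L=2\lceil\ln^2k\rceil$, $N=\lfloor k/(L+1)\rfloor$, $\epsilon=1/\ln k$, and $R_0=B$. For $l=1,\dots,N$, make a run of length $L$ on $R_{l-1}$ from a fresh Gaussian vector. Denote its mass by $c_l$ and its left vectors by $U_l$, and put $R_l=(I-U_lU_l^T)R_{l-1}$. With $R=R_N$ and a fresh $n\times N$ Gaussian matrix $Z$, return*

$$\hat\xi_k(B)=\tau\sqrt{\frac{C+S}{1+\epsilon}},\qquad C=\sum_{l=1}^Nc_l,\qquad S=\frac1N\sum_{i>\lceil\ln k\rceil}\sigma_i^2(RZ).$$

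Both estimators use at most $k$ products, and $\hat\xi_k$ does not depend on $\rho$. By (2.2), $C=\|B\|_F^2-\|R\|_F^2$. Deflating and then sampling the remainder is the principle behind Hutch++ [14]. Here $S$ is the squared Gaussian estimator of [7], applied to $R$, with its largest terms removed.

## 3. Optimal bounds

### 3.1. Hiding a singular value

Fix a deterministic algorithm. Its *transcript* is the list of its queries and answers. Let $P_X$ and $P_W$ be the orthogonal projectors onto the spans of the vectors multiplied by $B$ and by $B^T$, respectively. Put

$$\Pi M=M-(I-P_W)M(I-P_X).$$

This is an orthogonal projector for the Frobenius inner product, and the transcript determines both $\Pi$ and $T=\Pi B$. The matrices with the same transcript as $B$ form the *fiber* $B+\ker\Pi$. The next lemma is a standard conditioning argument; compare [1, 3, 17].

**Lemma 3.1.** (a) *If $B$ is Gaussian, then given the transcript, $B-\Pi B$ is standard Gaussian on $\ker\Pi$. Lebesgue measure is a mixture of Lebesgue measures on the fibers.*

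(b) *Let $\mathsf G$ be the law of the transcript of $G/\sqrt n$, where $G$ is $n\times n$ Gaussian. Let $B$ be jointly normal with mean $M$ and covariance operator $\mathcal C/n$. Put $Y=\Pi M$, and let $\Gamma$ be the compression of $\mathcal C$ to the range of $\Pi$. On the transcripts for which $\Gamma$ is invertible, the transcript of $B$ has density*

$$(\det\Gamma)^{-1/2}\exp\Big(\frac n2\|T\|_F^2-\frac n2\langle T-Y,\Gamma^{-1}(T-Y)\rangle\Big) \tag{3.1}$$

*with respect to $\mathsf G$.*

*Proof.* Each product amounts to reading the inner products of $B$ with new members of an orthonormal family of matrices. These members are determined by the earlier answers. Conditioning one product at a time therefore gives the same conditional laws and densities as if the family had been fixed in advance. This proves the Gaussian statements. Dividing by the Gaussian density gives the statement about Lebesgue measure. ∎

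Let $\mathsf J_r$ be the law of an $n\times n$ matrix of rank $r$ with independent Haar distributed left and right singular frames, whose squared singular values independently have the density

$$\frac{\Delta(\lambda)}{Z_r}\quad\text{on }1>\lambda_1>\dots>\lambda_r>0,\qquad\Delta(\lambda)=\prod_{i<l}(\lambda_i-\lambda_l).$$

This is a Jacobi ensemble. With $Z_0=1$, Selberg's integral [6] gives

$$\frac{Z_r}{Z_{r-1}}=\frac{(r-1)!^2}{(2r-1)!}\ge\sqrt{\frac\pi r}\;2^{-(2r-1)}. \tag{3.2}$$

The $\lambda_i$ are distributed as the eigenvalues of a symmetric matrix $\Sigma$ that is uniform on $\{0\preceq\Sigma\preceq I_r\}$. The vector field $\Sigma-\Sigma^2$ is tangent to the boundary of this set and has divergence $(r+1)(r/2-\operatorname{tr}\Sigma)$. Integration by parts gives $(r+1)\mathbb E(\operatorname{tr}\Sigma-r/2)^2=\mathbb E\operatorname{tr}(\Sigma-\Sigma^2)\le r/4$. Hence

$$\mathsf J_r\big\{\big|\|B\|_F^2-r/2\big|\le1\big\}\ge3/4. \tag{3.3}$$

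For an interval $\mathcal I\subset(1,\infty)$, define $\mathsf J_r^{\mathcal I}$ in the same way, but with $r-1$ singular values distributed as under $\mathsf J_{r-1}$ and an independent one that is uniform on $\mathcal I$. The following lemma is our main tool.

**Lemma 3.2.** *Fix a deterministic $k$-product algorithm. Let $2r\ge k+1$, $n\ge k+r$, and $\mathcal I=[s',s]$ with $1<s'<s$. Let $\mathcal A,\mathcal A'$ be Borel sets of $n\times n$ matrices. Suppose that $B'\in\mathcal A'$ whenever some $B\in\mathcal A$ has the same transcript as $B'$ and $\operatorname{rank}(B'-B)\le1$. Then*

$$\mathsf J_r^{\mathcal I}(\mathcal A')\ge\frac{\sqrt{\pi/r}}{4(2s)^{2r-1}}\,\mathsf J_r(\mathcal A).$$

*Proof.* Every transcript has fewer than $r$ products of at least one of the two types. Split $\mathcal A$ and $\mathcal A'$ according to whether there are fewer than $r$ products with $B^T$. Both laws are invariant under transposition, so it suffices to treat that case. We will decompose each fiber into rays and compare the two laws on each ray.

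*A reference measure.* Under either law we can write $B=UA$, where $U$ is a Haar $n\times r$ frame and $A\in\mathbb R^{r\times n}$ is independent of $U$ and orthogonally invariant on both sides. Fix $U$ and regard the algorithm as acting on $A$. In singular value coordinates, Lebesgue measure on $q\times h$ matrices with $q\le h$ is proportional to

$$\prod_it_i^{h-q}\prod_{i<l}(t_i^2-t_l^2)\,dt \tag{3.4}$$

times Haar measure on the singular vectors [15, Chapter 2]. Hence a suitable multiple $\nu$ of $\det(AA^T)^{-(n-r-1)/2}dA$ induces the measure $\Delta(\lambda)\,d\lambda$ on squared singular values. The densities $p_0,p_1$ of our two laws with respect to $\nu$ satisfy

$$p_0=\frac{\mathbf 1\{\sigma_1\le1\}}{Z_r},\qquad p_1\ge\frac{\mathbf 1\{\sigma_2\le1,\ \sigma_1\in\mathcal I\}}{2|\mathcal I|Z_{r-1}s^{2r-1}}. \tag{3.5}$$

For the second bound we used $d\lambda_1=2\sigma_1d\sigma_1$ and $\prod_{i\ge2}(\lambda_1-\lambda_i)\le s^{2r-2}$.

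*The measure on a fiber.* Let the queries to $A^T$ and to $A$ span spaces of dimensions $p$ and $f$, so that $p<r$ and $p+f\le k$. In suitable orthonormal bases, the fiber consists of the matrices

$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&M\end{bmatrix},\qquad M\in\mathbb R^{q\times d},\quad q=r-p,\quad d=n-f,$$

with only $M$ free. For almost every fiber, $[A_{11}\ A_{12}]$ has rank $p$. Let $\Theta$ be the orthogonal projector onto its null space, and let $\Theta_1,\Theta_2$ be the first $f$ and last $d$ rows of $\Theta$. Write $A_{21}\Theta_1=F-M_0\Theta_2$ with $F\Theta_2^T=0$. Taking a Schur complement gives

$$\det(AA^T)\propto\det\big(FF^T+(M-M_0)K(M-M_0)^T\big),\qquad K=\Theta_2\Theta_2^T.$$

The rank $h$ of $K$ is at least $n-p-f\ge q$. Choose an invertible $Q$ with $QKQ^T=\operatorname{diag}(I_h,0)$, and write $M-M_0=[Y_1\ Y_2]Q$, where $Y_1$ has $h$ columns. By Lemma 3.1(a), the measure induced by $\nu$ on the fiber is proportional to

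$$\det(FF^T+Y_1Y_1^T)^{-(n-r-1)/2}\,dY_1\,dY_2.$$

*The measure on a ray.* Let $t>t_2>\dots>t_q$ be the singular values of $Y_1$, and let $z_1,\dots,z_q$ be its left singular vectors. Parametrize $Y_2$ by $y^T=z_1^TY_2/t$ and the rows $z_i^TY_2$, $i\ge2$. This contributes the Jacobian factor $t^{d-h}$. Now fix all coordinates except $t\in(t_2,\infty)$, where $t_2=0$ if $q=1$.

The matrix $A$ then moves along a ray whose direction has rank one. On this ray the determinant equals $a_0+a_1t^2$ with $a_0,a_1\ge0$. By (3.4), the density of $t$ is proportional to

$$\frac{t^{d-q}\prod_{i\ge2}(t^2-t_i^2)}{(a_0+a_1t^2)^{(n-r-1)/2}}
=t^{2r-1-p-f}\;\frac{\prod_{i\ge2}(1-t_i^2/t^2)}{(a_1+a_0/t^2)^{(n-r-1)/2}}.$$

Since $p+f\le2r-1$ and $n\ge r+1$, this density is nondecreasing.

*Comparison.* Parametrize the ray by arc length. We need only consider rays containing a point with $\sigma_1\le1$ and $UA\in\mathcal A$. On such a ray, $UA\in\mathcal A'$ everywhere, and $\sigma_2\le1$ everywhere by interlacing. The set $\{\sigma_1\le1\}$ is an interval of length at most $2$. The function $\sigma_1$ is 1-Lipschitz and tends to infinity, so beyond that interval it lies in $\mathcal I$ on a set of length at least $|\mathcal I|$.

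By monotonicity of the density, the latter set has at least $|\mathcal I|/2$ times the $\nu$-mass of the interval. By (3.5), the $p_1$-mass of the ray is at least $Z_r/(4Z_{r-1}s^{2r-1})$ times its $p_0$-mass. Integrate over rays, fibers, and $U$, and use (3.2). ∎

We will combine the lemma with the following consequence of interlacing. If $\operatorname{rank}(B'-B)\le1$ and $\sigma_{i+1}(B)\le1$, then

$$\sigma_{i+2}(B')\le1,\qquad\sum_{l>i+1}\sigma_l^2(B')\ge\sum_{l>i}\sigma_l^2(B)-2. \tag{3.6}$$

For a randomized algorithm, we apply the lemma to each value of the random seed and average. A first application is a bound with no asymptotics.

**Corollary 3.3.** *For every odd $k$ and every $\tau>1$,*

$$\delta_*(k,\tau,1)\ge\frac{1}{4\sqrt{k+1}}\big((\tau^4-1)(k+5)+16\big)^{-k/2}.$$

*Proof.* Consider an algorithm with failure probability at most $\delta$. Put $r=(k+1)/2$ and $t=r/2+1$. By (3.3), with $\mathsf J_r$-probability at least $3/4-\delta$, the output is at most $\tau\sqrt t$ and $\|B\|_F^2\ge t-2$.

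Choose $\mathcal I$ to the right of $s_0=((\tau^4-1)t+4)^{1/2}$. By (3.6), the matrices supplied by Lemma 3.2 have the same output and squared norm greater than $\tau^4t$, so the algorithm fails on them. Shrinking $\mathcal I$ to $s_0$ gives $\delta\ge\beta(3/4-\delta)$, where $\beta=\sqrt{\pi/r}\,(2s_0)^{-k}/4\le1/2$. Thus $\delta\ge\beta/2$, which implies the claim. ∎

### 3.2. A fixed tolerance

Lemma 3.2 hides a singular value $s$ behind a matrix of squared norm $c\approx k/4$ with probability about $(c/(ks^2))^{k/2}$. The restarted estimator leaves a singular value undetected with essentially no larger probability, and the probabilities for several singular values multiply.

**Lemma 3.4.** *Fix an integer $p\ge1$ and let $\gamma=(\ln k)^{-5}$. In the notation of Definition 2.3, uniformly over $\|B\|_F=1$, $c\in[1/k,1]$, and $D\in[\gamma^p,1]$, as $k\to\infty$,*

$$\text{Prob}\Big\{\sigma_p(R)\ge\gamma,\ \prod_{i\le p}\sigma_i(R)\ge D,\ C\le c\Big\}\le\Big(\frac{(c/k)^{p/2}}{D}\Big)^ke^{O(k/\ln k)}.$$

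*Proof.* We may assume $\min\{m,n\}\ge p$. Let $g_{li}$ be the component of the $l$th starting vector along the $i$th right singular vector of $R_{l-1}$. These variables are independent and standard normal. Put

$$W=\prod_{l\le N}\prod_{i\le p}\min\{1,|g_{li}|\}.$$

Since $\text{Prob}\{|g_{li}|\le x\}\le x$, we have $\mathbb EW^{-(1-1/k)}\le k^{pN}$. Markov's inequality gives

$$\text{Prob}\{W\le x\}\le k^{pN}x^{1-1/k}. \tag{3.7}$$

By (2.1), every run has $H\le k$, except with the negligible probability $Ne^{-(k-1)^2/2}$. Suppose that this and the event in the lemma both hold. Call a run good if $c_l\le\gamma^2/2$. At most $2/\gamma^2$ runs are not good. The good runs therefore contain $K=k-O(k/\ln^2k)$ coefficients $b_i$ in total.

We have $\sigma_i(R_{l-1})\ge\sigma_i(R)$, so Proposition 2.2 applies to each good run and each $i\le p$. Multiplying the resulting bounds and using the arithmetic-geometric mean inequality gives

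$$W\le(2k)^{pN}(c/K)^{pK/2}D^{-k}\le\Big(\frac{(c/k)^{p/2}}{D}\Big)^ke^{O(k/\ln k)}.$$

Apply (3.7) with $x$ equal to the right-hand side. Then $x^{-1/k}\le k^p$ and $k^{pN}=e^{O(k/\ln k)}$, and the claim follows. ∎

**Theorem 3.5.** *Fix $\tau>1$ and $\rho\ge1$, and define $j,\varphi$ by (1.2). As $k\to\infty$,*

$$\delta_*(k,\tau,\rho)=\big[\varphi\,(k\tau^4/\rho)^j\big]^{-k/2}e^{O(k/\ln k)}.$$

*The upper bound is attained by $\hat\xi_k$. The lower bound holds already for square matrices of order $O(k)$.*

*Proof of the upper bound.* Let $\|B\|_F=1$ and $\rho(B)\ge\rho$. By Lemma 3.4 with $p=j+1$, $c=1$, and $D=\gamma^{j+1}$, the event $\sigma_{j+1}(R)\ge\gamma$ has probability at most $(k\gamma^2)^{-(j+1)k/2}e^{O(k/\ln k)}$. This is negligible, so assume $\sigma_{j+1}(R)<\gamma$.

Let $\tilde R$ be $R$ with its $j$ largest singular values set to zero. Then $RZ-\tilde RZ$ has rank at most $j$, and $\tilde RZ$ is an orthogonal projection of $RZ$. For large $k$ it follows that

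$$\|\tilde RZ\|_F^2-\lceil\ln k\rceil\|\tilde RZ\|_2^2\le NS\le\|\tilde RZ\|_F^2.$$

Both norms are $\gamma$-Lipschitz in $Z$. Apply (2.1) and the variance bound with $t=\sqrt k\ln k$. Except with the negligible probability $3e^{-t^2/2}$,

$$\big|\|\tilde RZ\|_F-\sqrt N\|\tilde R\|_F\big|\le\gamma(t+1),\qquad\|\tilde RZ\|_2\le1+\gamma(\sqrt N+t).$$

Since $\gamma t/\sqrt N=O(\ln^{-3}k)$, for large $k$ we obtain

$$\Big|C+S-1+\sum_{i\le j}\sigma_i^2(R)\Big|\le\epsilon.$$

In particular, $\hat\xi_k(B)\le\tau$. If $\hat\xi_k(B)<1/\tau$, then

$$C\le(1+\epsilon)\tau^{-4},\qquad\sum_{i\le j}\sigma_i^2(R)\ge1-\tau^{-4}-2\epsilon.$$

The numbers $d_i=1-\rho\sigma_i^2(R)$, $i\le j$, then lie in $[0,1]$ and have sum at most $1-\varphi+2\rho\epsilon$. From $\prod(1-d_i)\ge1-\sum d_i$ we get

$$\prod_{i\le j}\sigma_i^2(R)\ge\rho^{-j}(\varphi-2\rho\epsilon).$$

For large $k$ this also implies $\sigma_j(R)\ge\gamma$. Lemma 3.4 with $p=j$ gives the upper bound.

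*Proof of the lower bound.* Consider an algorithm with failure probability at most $\delta$. We may assume $\delta\le1/4$. Put

$$r=\lfloor k/2\rfloor+j,\qquad v=k^{-5/4},\qquad\mu=4k^2v,\qquad t=r/2+\mu+2.$$

Let $B=A\oplus E$, where $A\sim\mathsf J_r$ has order $k+r$ and $E$ is an independent $2k\times2k$ matrix with independent $N(0,v)$ entries. The block $E$ will supply a little hidden mass to offset the losses in (3.6).

The variable $\|E\|_F^2$ has mean $\mu$ and variance $o(1)$. The same holds for its conditional mean $\bar\mu$ given $A$, the seed, and the transcript. By (3.3), with probability at least $3/4-o(1)$,

$$\big|\|A\|_F^2-r/2\big|\le1,\qquad\|E\|_F^2\le\mu+1,\qquad|\bar\mu-\mu|\le1.$$

In that case $\|B\|_F^2\le t$, and $\rho(B)\ge\rho$ for large $k$. So with probability at least $1/3$, the output is at most $\tau\sqrt t$, $\|A\|_F^2\ge r/2-1$, and $|\bar\mu-\mu|\le1$.

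Condition on $A$, the seed, and the transcript, which determine this event. By Lemma 3.1(a), $\|E\|_F^2-\bar\mu$ is distributed as $v(\chi^2(d)-d)$ for some $d\in[k^2,4k^2]$. By Stirling's formula, the density of $\chi^2(d)$ at $d+x$ is at least a constant times $d^{-1/2}e^{-x^2/(4d)}$ for $0\le x\le d$. Hence $\|E\|_F^2-\bar\mu\in[3j+5,3j+6]$ with conditional probability $e^{-O(\sqrt k)}$. Therefore the event

$$\begin{gathered}\text{output}\le\tau\sqrt t,\qquad 3j+4\le\|E\|_F^2-\mu\le3j+7,\\ \sigma_{i+1}(A)\le1,\qquad\sum_{l>i}\sigma_l^2(A)\ge r/2-1-2i,\end{gathered} \tag{3.8}$$

which we call $\mathcal A_i$, has probability at least $e^{-O(\sqrt k)}$ when $i=0$.

We now insert $j$ large singular values. Let $w_1=\dots=w_{j-1}=1/\rho$ and $w_j=\varphi/\rho$, so that $\sum w_i=1-\tau^{-4}$. Put

$$\mathcal I_i=\{s>0:\ w_i\tau^4t-1\le s^2\le w_i\tau^4t\}.$$

Let $\mathsf P_i$ be the law under which $A$ has Haar singular vectors, one singular value uniform on each of $\mathcal I_1,\dots,\mathcal I_i$, and $r-i$ further singular values as under $\mathsf J_{r-i}$, all chosen independently. The law of $E$ is unchanged.

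For $i<j$, condition on $E$, the seed, and the first $i$ inserted singular triplets. These have the same law under $\mathsf P_i$ and $\mathsf P_{i+1}$. The algorithm becomes a deterministic $k$-product algorithm for the remaining block of $A$. That block has order $k+r-i$, and its law is $\mathsf J_{r-i}$ under $\mathsf P_i$ and $\mathsf J_{r-i}^{\mathcal I_{i+1}}$ under $\mathsf P_{i+1}$. Since $2(r-i)\ge k+1$, Lemma 3.2 and (3.6) give

$$\mathsf P_{i+1}(\mathcal A_{i+1})\ge k^{-O(1)}(4w_{i+1}\tau^4t)^{-k/2}\,\mathsf P_i(\mathcal A_i).$$

As $4t=k+O(k^{3/4})$, iteration yields

$$\mathsf P_j(\mathcal A_j)\ge\big[\varphi\,(k\tau^4/\rho)^j\big]^{-k/2}e^{-O(k^{3/4})}.$$

Under $\mathsf P_j$, on $\mathcal A_j$ we have

$$\|B\|_F^2\ge\big((\tau^4-1)t-j\big)+(r/2-1-2j)+(\mu+3j+4)=\tau^4t+1,$$

while $\|B\|_2^2\le\tau^4t/\rho$ for large $k$. Thus $\rho(B)\ge\rho$, and the output is less than $\|B\|_F/\tau$. Hence $\delta\ge\mathsf P_j(\mathcal A_j)$. ∎

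**Corollary 3.6.** *Fix $\tau>1$ and $\rho\ge1$. As $\delta\to0$, the least number of products with $B$ or $B^T$ that ensures (1.1) for all $B$ with $\rho(B)\ge\rho$ is*

$$k=\frac{2+o(1)}{\lceil\rho(1-\tau^{-4})\rceil}\cdot\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}.$$

*Proof.* Theorem 3.5 gives $\ln(1/\delta_*)=\frac12jk\ln k+O(k)$, and $\delta_*$ is nonincreasing in $k$. ∎

For comparison, [7, Corollary 3.2] shows that $4\rho^{-1}\tau^4(\tau^2-1)^{-2}\ln(2/\delta)$ Gaussian samples suffice when $\tau\ge2$. The optimal count is of smaller order, and its leading coefficient is a step function of $\rho$ and $\tau$.

### 3.3. A fixed number of products

We turn to very rough estimates from very few products. In this regime the bound of [7, Theorem 3.4] has order $\tau^{-k}$.

**Theorem 3.7.** *Fix $k\ge1$ and $\rho\ge1$, and put $J=\lceil\rho\rceil$. As $\tau\to\infty$,*

$$\delta_*(k,\tau,\rho)\asymp\tau^{-2kJ}(\ln\tau)^{J/2}.$$

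*The upper bound is attained by $\xi_k$. The lower bound holds already for square matrices of order $O(\ln\tau)$.*

*Proof of the upper bound.* Let $\|B\|_F=1$, $\rho(B)\ge\rho$, and $\theta=\tau^{-2}$. Since $c\le1$, overestimation requires $H>\kappa$. By (2.1) this has probability at most $\tau^{-2kJ}$. Underestimation requires $c<\theta^2$ and $H<\kappa\theta$.

Put $\eta=1-(J-1)/\rho>0$ and $p=kJ+1$. Suppose first that $\sigma_J^2(B)\ge\eta/p$. For large $\tau$, Proposition 2.2 shows that underestimation forces $J$ independent standard normal variables to be $O(\kappa\theta^k)$. This has probability $O(\kappa^J\theta^{kJ})$, as required.

Otherwise, let $\tilde B$ be $B$ with its $J-1$ largest singular values set to zero. Then $\|\tilde B\|_F^2\ge\eta$, and the weights $a_i=\sigma_i^2(\tilde B)/\|\tilde B\|_F^2$ are at most $1/p$. For $u>0$, concavity of the logarithm gives

$$\mathbb E\exp\big(-u\|\tilde Bg\|_2^2/\|\tilde B\|_F^2\big)=\prod_i(1+2ua_i)^{-1/2}\le(1+2u/p)^{-p/2}.$$

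Markov's inequality with $u=p/(2x^2)$ yields $\text{Prob}\{\|\tilde Bg\|_2\le x\|\tilde B\|_F\}\le(\sqrt e\,x)^p$. Since $H\ge\|\tilde Bg\|_2$, underestimation has probability $O((\kappa\theta)^p)=o(\theta^{kJ})$.

*Proof of the lower bound.* We construct a small and a large random matrix whose transcripts overlap. Put

$$a^2=2k+6,\qquad C_1=2k\ln17+\tfrac k2\ln3+\tfrac12a^2,\qquad n=\Big\lfloor\frac{\ln\tau}{C_1+a^2/2}\Big\rfloor.$$

Let $G,G_1,G_2,G_3$ be $n\times n$ Gaussian matrices, $P,P'$ Haar projectors of rank $k$, and $U,V$ Haar $n\times J$ frames, all independent. For a constant $b\ge1$ and $\sigma=4b\tau^2$, define

$$B_0=\frac{G_1P+P'G_2}{\sqrt n}+\frac bnG_3,\qquad B_1=\frac{G-UU^TGVV^T}{\sqrt n}+\sigma UV^T.$$

*Norms and stable ranks.* By (2.1) and $n\asymp\ln\tau$, there is a constant $b_0$ such that the first term of $B_0$ has Frobenius norm at most $b_0$, except with probability $O(\tau^{-2kJ-1})$. Take $b=2b_0+2\sqrt\rho\,(b_0+1)$. Except with probability $e^{-\Omega(n^2)}$, we also have

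$$n/2\le\|G_3\|_F\le2n,\qquad b\|G_3\|_2\le n,\qquad\|G\|_F^2\ge13J\|G\|_2^2.$$

Then $\|B_0\|_2\le b_0+1$ and $b/2-b_0\le\|B_0\|_F\le3b$, so $\rho(B_0)\ge\rho$.

The first term $E$ of $B_1$ satisfies $U^TEV=0$. Hence $\|B_1\|_F^2=J\sigma^2+\|E\|_F^2$, and partitioning along $U$ and $V$ gives $\|B_1\|_2^2\le\sigma^2+3\|E\|_2^2$. Moreover, $\|E\|_F^2\ge12J\|G\|_2^2/n\ge3J\|E\|_2^2$. Thus $\rho(B_1)\ge J$ and $\|B_1\|_F\ge4b\tau^2$.

Any algorithm with failure probability at most $\delta$ therefore satisfies

$$\text{Prob}_{B_0}\{\text{output}>3b\tau\}+\text{Prob}_{B_1}\{\text{output}\le3b\tau\}\le2\delta+O(\tau^{-2kJ-1}). \tag{3.9}$$

We bound the left-hand side from below for each value of the seed. We may assume that exactly $k$ products are made and that the query vectors of each type are orthonormal. Let $\mathcal E$ be the set of transcripts with $\|T\|_F\le a$.

*The small matrix.* Given $P,P'$, the matrix $B_0$ is centered normal with $\mathcal CM=MP+P'M+b^2M/n$. For large $\tau$ we have $\mathcal C\preceq3I$. Fix a transcript in $\mathcal E$.

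The $n\times k$ frames have a $1/8$-net in the spectral norm with at most $17^{nk}$ elements, by the usual volume argument. So a Haar projector of rank $k$ is within $1/4$ of any given one with probability at least $17^{-nk}$. With probability at least $17^{-2nk}$, therefore, $P\succeq P_X-I/4$ and $P'\succeq P_W-I/4$. For $M$ in the range of $\Pi$, this gives

$$\langle M,\mathcal CM\rangle\ge\|MP_X\|_F^2+\|P_WM\|_F^2-\tfrac12\|M\|_F^2\ge\tfrac12\|M\|_F^2.$$

Since $\Pi$ has rank at most $kn$, (3.1) shows that the transcript law of $B_0$ dominates $e^{-C_1n}\mathsf G$ on $\mathcal E$.

*The large matrix.* Let $\zeta_i\in\mathbb R^J$ be $V^Tx$ if the $i$th product is $Bx$, and $U^Tw$ if it is $B^Tw$. For every $J\times J$ matrix $M$,

$$\|\Pi(UMV^T)\|_F^2\le\|M\|_2^2\sum_i\|\zeta_i\|_2^2. \tag{3.10}$$

Consider the event

$$\mathcal H=\big\{\|\zeta_i\|_2\le1/(\sigma\sqrt n)\text{ for }i<k,\quad\|\zeta_k\|_2\le1/\sigma\big\}.$$

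The last condition is weaker because no further query can exploit the last answer. This is the source of the logarithm in the theorem.

An $f\times J$ corner $Z$ of a Haar frame has density $c_n\det(I-Z^TZ)^{(n-f-J-1)/2}$, where $c_n\asymp n^{fJ/2}$ for fixed $f,J$ [5, Chapter 7]. Hence, uniformly over fixed transcripts,

$$\text{Prob}_{U,V}(\mathcal H)\asymp n^{J/2}\sigma^{-kJ}. \tag{3.11}$$

With $Y=\sigma\Pi(UV^T)$, define a function of the transcript by

$$\ell=\mathbb E_{U,V}\Big[\mathbf 1_{\mathcal H}\exp\Big(n\langle T,Y\rangle-\frac n2\|Y\|_F^2\Big)\Big].$$

Given $U,V$, apply (3.1) to $B_1$. On $\mathcal H$, (3.10) gives $\|Y\|_F^2\le2$ and $(1-2\sigma^{-2})I\preceq\Gamma\preceq I$. Since $n/\sigma^2\to0$, the transcript law of $B_1$ dominates $\frac12\ell\,\mathsf G$ on $\mathcal E$ for large $\tau$.

On $\mathcal E$ we also have

$$\ell\le e^{na^2/2}\,\text{Prob}_{U,V}(\mathcal H)\le e^{na^2/2}/\tau\le e^{-C_1n}.$$

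So the transcript law of $B_0$ dominates the same measure. The left-hand side of (3.9) is therefore at least $\frac12\int_{\mathcal E}\ell\,d\mathsf G$.

*The size of the overlap.* By (3.1), this integral is the probability of $\mathcal H\cap\mathcal E$ for the auxiliary input $G/\sqrt n+\sigma UV^T$. Let $T',Y'$ be the analogues of $T,Y$ for the first $k-1$ products. The event

$$\mathcal F=\mathcal H\cap\{\|T'\|_F^2\le2k\}$$

depends only on $U,V$ and the first $k-1$ answers. Given $U,V$, the likelihood ratio of those answers with respect to $\mathsf G$ is $\exp(n\langle T',Y'\rangle-n\|Y'\|_F^2/2)$. On $\mathcal H$ we have $n\|Y'\|_F^2\le k$, so the average of this ratio over $U$ and $-U$ is at least $e^{-k/2}$.

Under $\mathsf G$, we have $\mathbb E\|T'\|_F^2\le k-1$, so $\|T'\|_F^2\le2k$ with probability at least $1/2$. By (3.11), the probability of $\mathcal F$ for the auxiliary input is at least a constant times $n^{J/2}\sigma^{-kJ}$.

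Finally, condition on $U,V$ and the first $k-1$ answers. On $\mathcal F$, the matrix $T-T'$ is normal, with a mean of squared norm at most $2$ and total variance at most $1$. With probability at least $1/2$, therefore,

$$\|T\|_F^2=\|T'\|_F^2+\|T-T'\|_F^2\le2k+6=a^2.$$

Hence $\int_{\mathcal E}\ell\,d\mathsf G$ is at least a constant times $n^{J/2}\sigma^{-kJ}\asymp\tau^{-2kJ}(\ln\tau)^{J/2}$. Average over the seed and use (3.9). ∎

*Remark 3.8.* Our estimators use $B^T$, whereas those in [7] do not. A standard two-point argument (compare [9]) shows what is lost without it. Take $B=V^T$ or $B=sV^T$, where $V$ is a Haar $n\times J$ frame and $s=2\tau^2$. By invariance, $k$ adaptive orthonormal products with $B$ have the law of its first $k$ columns. After scaling by $\sqrt n$, these converge in total variation to $N(0,I_d)$ or $N(0,s^2I_d)$, with $d=kJ$, as $n\to\infty$. Comparing the two densities gives

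$$\delta\ge\tfrac12\,\text{Prob}\big\{\chi^2(d)\le2d\ln s/(s^2-1)\big\}.$$

This bound decays only geometrically in $k$. For fixed $k$ it has order $\tau^{-2kJ}(\ln\tau)^{kJ/2}$. So the transpose is necessary for the rate in Theorem 3.5, and for the logarithmic factor in Theorem 3.7 when $k\ge2$.

## 4. Numerical illustration

Table 4.1 evaluates (1.2) at the four stable ranks considered in [7]. The entries come from the formula, not from simulations.

**Table 4.1.** *The pair $(j,\varphi)$ in Theorem 3.5, and the power of $\tau$ in Theorem 3.7.*

| $\rho$ | $\tau=1.1$ | $\tau=1.5$ | $\tau=2$ | $\tau=3$ | $\tau\to\infty$ |
|---|---|---|---|---|---|
| 1 | (1, 0.317) | (1, 0.802) | (1, 0.938) | (1, 0.988) | $\tau^{-2k}$ |
| 1.2 | (1, 0.380) | (1, 0.963) | (2, 0.125) | (2, 0.185) | $\tau^{-4k}$ |
| 4 | (2, 0.268) | (4, 0.210) | (4, 0.750) | (4, 0.951) | $\tau^{-8k}$ |
| 25 | (8, 0.925) | (21, 0.062) | (24, 0.438) | (25, 0.691) | $\tau^{-50k}$ |

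For example, at $\tau=2$ the knowledge that $\rho(B)\ge1.2$ halves the optimal number of products as $\delta\to0$. At $\tau=1.5$ the same knowledge leaves the leading term unchanged.

## 5. Conclusion

We have determined the best failure probability in (1.1), for adaptive products with $B$ and $B^T$, in two limits. It is known up to constant factors as $\tau\to\infty$, and up to a factor $e^{o(k)}$ as $k\to\infty$, with the other parameters fixed.

Both answers have the same explanation. The estimators above fail mainly when a fraction $1-\tau^{-4}$ of the squared norm goes undetected. The stable rank fixes the number of singular values needed to carry that fraction, and each of them must escape all $k$ products. The leading constant in Theorem 3.7, and sharp bounds when $k$ and $\tau$ grow together, remain open.
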